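# Masked Parrots: Tight Sample Bounds for Sparse Dependence in the Template-Content Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The template-content (T-C) structure of Yang et al. explains task composition by sorting tokens into levels and observing that each token depends on few of them. *Which* few may change from sentence to sentence. We determine how many training samples this assumption can save. Suppose that the encoders of the $n$ levels are given, that each takes at most $b$ values, and that in every sentence at most $d$ levels determine the next token, without noise. If the samples reveal these levels and $n\ge 2d-1$, the worst-case number of samples needed for a small error $\varepsilon$ is $\Theta(\Lambda_d/\varepsilon)$, with absolute constants, where

$$\Lambda_d=\frac{\big(b+2\sqrt{b-1}\big)^d}{\max\Big\{1,\sqrt{d/(1+\sqrt{b-1})}\Big\}}.$$

If they do not, the cost is multiplied by $\Theta(\log n)$, for fixed $b$ and $n\ge\max\{4d,b^{d^2}\}$. Reusing a sample only when its relevant levels match can require $(d(b-1))^d$ samples. Retrieval under random masking comes within a factor $O(\sqrt d)$ of the optimum. The main tool is a set-pair inequality for arbitrary alphabets, which we show is tight up to an absolute constant.

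## 1 Introduction

Language models solve many more tasks than they are trained on. Yang, Meng, Lin and Zhang (2023) propose an explanation in which remembering is enough. An answer is made of nested templates, each level can be taken from a different training sample, and so the amount to be learned should be logarithmic in the number of tasks.

This requires that a remembered piece stay valid in new surroundings. Yang et al. therefore introduce **sparse dependence**: each token has a small *support set* of levels, and all other levels can be replaced without changing it. They give no sample bound. We ask: *how many samples does sparse dependence really require?*

If one known set of $d$ levels supported every sentence, a table with $b^d$ entries would suffice. But their support set is defined **separately for each sentence**. The number of tables is then no longer controlled, and the sample cost has to come from a different constraint: the supports of two sentences with different next tokens must contradict each other. We show that this constraint determines the cost.

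Our contributions, in the model of Section 3.1, are as follows.

1. We find the optimal error up to absolute constants when the samples reveal their supports. It does not depend on the number of levels or on the vocabulary. For many levels, hiding the supports costs a further factor of order $\log n$.
2. We show that splicing samples with matching supports can be worse than optimal by a factor $(d/4)^d$. Randomly masking levels before retrieval removes almost all of this loss.
3. We extend the bounds to whole answers. For fixed $b$ and $d\ge2$, $M=b^n$ tasks and answers of length $\lfloor n/2\rfloor$, the cost is of order $\log M$ with supports and $\log M\log\log M$ without them.

## 2 Background and related work

**Task composition.** Abedsoltan et al. (2025) prove that few tasks can suffice for exponentially many under an autoregressive compositional structure. Edelman et al. (2022) relate attention to functions of a fixed sparse set of inputs. Dasgupta et al. (2018) study learning from labels accompanied by explanatory features. Here the relevant set changes with the input, and only its size is restricted.

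**Certificates.** A support set is a *certificate* in the sense of query complexity. Blanc et al. (2022) study how to find certificates from queries and uniform examples. For Boolean functions with certificates of size $d$, the classical bounds are decision-tree depth $d^2$ (see Buhrman and de Wolf, 2002) and $d^{O(d)}$ minimal certificates, by the branching argument of Erdős and Lovász (1975). Wellens (2020) bounds the number of relevant variables by $4^d/2$.

**Set-pair systems.** The closest earlier work is the theorem of Bollobás (1965) and its use by Balogh et al. (2015) and Nagy and Patkós (2015) to count maximal intersecting families. We borrow their minimal-subfamily argument and a peeling argument of Tuza (1985). For $b=2$, our pair bound is Bollobás's theorem up to a constant, and our construction is the monotone address function of Wegener (1985).

For larger $b$, the direct reduction to Bollobás's theorem gives $\binom{bd}{d}$, which is exponentially too large for every $b\ge3$. To our knowledge the inequality and the construction for $b\ge3$ are new. The proof of the inequality combines ideas from the random-order proof of Katona (1974) and the biased-coin proof of Tuza (1987). Testing against a random subset, as our learner does, recalls the closure operation of Rossman (2014).

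## 3 Sparse dependence

### 3.1 What does a support set promise?

In a hierarchical T-C model, encoders $f_{T_1},\dots,f_{T_n}$ summarize the levels, and a **head** $g$ maps their outputs to the next token. As in the composition result of Yang et al., samples are aligned, so we can fix a position. We take the encoders as given, assume that each has at most $b\ge2$ values there, and learn the head.

Let $B=\{0,\dots,b-1\}$. A **context** is a vector $x\in B^n$. A head is a map $g:B^n\to\mathcal T$, where the vocabulary $\mathcal T$ is finite and has at least two tokens. A **fragment** $P$ assigns letters of $B$ to a set $\operatorname{dom}P$ of levels, and $|P|=|\operatorname{dom}P|$. We write $P\subseteq x$ if $x$ extends $P$. Two fragments **clash** if they assign different letters to some level.

**Definition 3.1 (Support and sparsity).** A *support* at $x$ is a fragment $P\subseteq x$ such that $g$ is constant on all extensions of $P$. An *instance* consists of a head $g$, a distribution $\mu$ on contexts, and a support $\sigma(x)$ at each $x$. It is *$d$-sparse* if $|\sigma(x)|\le d$ whenever $\mu(x)>0$. It is *everywhere $d$-sparse* if this holds for all $x$.

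The set $\operatorname{dom}\sigma(x)$ is a row of the dependency matrix of Yang et al. Fragments that do not clash have a common extension, so

$$g(x)\ne g(x')\quad\Longrightarrow\quad \sigma(x)\text{ and }\sigma(x')\text{ clash}. \tag{1}$$

A **plain** sample is $(x,g(x))$ with $x\sim\mu$. An **annotated** sample also contains $\sigma(x)$. A learner receives $N\ge1$ independent samples and predicts the token of a fresh context, whose support it never sees. Let $R^+(N)$ be the least error probability that a randomized learner can guarantee on all $d$-sparse instances from annotated samples. Let $R^-(N)$ be the same quantity for plain samples.

Throughout, logarithms are binary and

$$p=\frac1{1+\sqrt{b-1}},\qquad \lambda=p^{-2}=b+2\sqrt{b-1},\qquad \Lambda_d=\frac{\lambda^d}{\max\{1,\sqrt{pd}\}}.$$

### 3.2 Is splicing remembered samples enough?

Yang et al. reuse a remembered sample when its *label* matches the new sentence. Labels are defined through the model itself. What the dependency matrix guarantees is that a sample can be reused when its support matches. Accordingly, call $x$ **covered** if $\sigma(x_i)\subseteq x$ for some training context $x_i$.

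**Proposition 3.2 (Splicing is expensive).** For $n\ge d^2$ there is an everywhere $d$-sparse instance on which $N$ samples cover a fresh context with probability at most $N/(d(b-1))^d$, whichever supports are reported.

Since $\lambda\le4(b-1)$, the denominator is at least $(d/4)^d\Lambda_d$.

### 3.3 Masking makes retrieval nearly optimal

The remedy is to let a sample match while most of the context is hidden.

**Masked retrieval.** Given annotated samples and a context $x$, repeat the following round.

1. Choose a set $Z$ of levels, including each independently with probability $p$.
2. Retrieve the samples whose supports do not clash with $x|_Z$.
3. If they all carry the same token, output it and stop. If there are none, give up, which counts as an error. Otherwise start a new round.

**Theorem 3.3 (Masked retrieval).** On every instance, and for every $d$, masked retrieval has error at most

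$$\mu\{x:|\sigma(x)|>d\}+\frac{2\lambda^d}{N+1}.$$

On a context $x$, its expected number of rounds is at most $\lambda^{|\sigma(x)|/2}$.

The learner does not need to know $d$. The proof is in Appendix C.1.

## 4 The limit of sparse dependence

### 4.1 Why $b^d$ samples are not enough: an example

Read the levels in order as a race between two players. The letter $0$ scores a point for player $0$, the letter $1$ scores for player $1$, and every other letter scores for both. The first player to reach $e$ points names the token. If both arrive together, call the word read so far an **address**.

For $b=3$ and $e=2$, the addresses are $012$, $102$ and $22$. Consider $012$. If we keep the two letters that scored for player $1$ and change the other one, player $1$ wins outright. Hence these two letters can serve as a support if we attach token $1$ to this address. Symmetrically, the two letters that scored for player $0$ can support token $0$.

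So every address can store its own bit without enlarging any support. The addresses are counted by a weighted Delannoy number of order $\Lambda_e$.

### 4.2 A pair inequality leads to tight bounds

No other construction does substantially better. Call fragments $(P_i,Q_i)_{i\in I}$ a **pair system** if $P_i$ clashes with $Q_j$ exactly when $i\ne j$.

**Theorem 4.1 (Pair inequality).** Every pair system satisfies

$$\sum_{i\in I}p^{|P_i|+|Q_i|}\max\Big\{1,\ \tfrac38\sqrt{p\min(|P_i|,|Q_i|)}\Big\}\le1 .$$

For $n\ge2d$, the largest pair system with fragments of size at most $d$ has between $\Lambda_d/54$ and $\frac83\Lambda_d$ pairs.

**Theorem 4.2 (Annotated samples).** For $d\ge1$ and $n\ge2d-1$,

$$\frac1{2000}\min\Big\{1,\frac{\Lambda_d}N\Big\}\le R^+(N)\le\frac{11\Lambda_d}{N+1}.$$

**Theorem 4.3 (Plain samples).** For $d\ge1$ and $n\ge4d$,

$$\frac1{4000\,b}\min\Big\{1,\frac{\Lambda_d\log n}N\Big\}\le R^-(N)\le\frac{72\,\Lambda_d\,(\log n+d^2\log b)}{N+1}.$$

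Both lower bounds hold already for everywhere $d$-sparse instances with two tokens.

These bounds quantify the price of letting the support vary. We have

$$2^{pd}\le\Lambda_d/b^d\le e^{3pd}. \tag{2}$$

With annotated samples, varying supports thus cost only a constant factor while $d=O(\sqrt b)$. Beyond that point they cost a factor $\exp(\Theta(d/\sqrt b))$.

| Values per level $b$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Base of the exponential in $\binom{bd}{d}$ | 4 | 6.75 | 12.21 | 25.81 |
| True base $\lambda$ | 4 | 5.83 | 9 | 16 |

### 4.3 From tokens to task composition

Now let answers have $T$ tokens, with one head per position. The context at each position is a known function of the question and the preceding answer tokens. Each position forms a $d$-sparse instance on at most $n$ levels. A sample is a question with its whole answer, and a prediction fails if any token is wrong.

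**Corollary 4.4 (Whole answers).** Let $d\ge2$, $n\ge8d$, $1\le T\le n/2$ and $\varepsilon\le1/16$. The worst-case number of samples needed for failure probability $\varepsilon$ is

- $\Theta(T\Lambda_d/\varepsilon)$ for annotated samples;
- $\Theta(T\Lambda_d\log n/\varepsilon)$ for plain samples, provided that also $n\ge b^{d^2}$.

The constants depend only on $b$. The lower bounds hold for T-C models whose questions consist of one letter at each of $n$ levels.

Such models have $M=b^n$ tasks. For fixed $b,d,\varepsilon$ and $T=\lfloor n/2\rfloor$, the two costs are $\Theta(\log M)$ and $\Theta(\log M\log\log M)$. In this setting the logarithmic count proposed by Yang et al. is therefore attainable and optimal when dependency matrices are observed. It is unattainable when they are hidden.

## 5 Conclusions and limitations

Sentence-dependent sparsity reduces the cost of learning a token to order $\Lambda_d$, and no learner can reduce it further. Exact matching of supports falls far short of this limit, while masked retrieval nearly reaches it.

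Our results assume given encoders, aligned samples and noiseless tokens, and they concern worst-case distributions. They say nothing about what gradient descent finds. Proposition 3.2 does not contradict the composition result of Yang et al., which assumes that suitable samples exist.

Two gaps remain. The bounds for plain samples match only for large $n$, with constants depending on $b$. Also, the learners in Theorems 4.2 and 4.3 use exhaustive search, and our guarantee for the faster masked retrieval is weaker than the optimum by a factor $O(\max\{1,\sqrt{pd}\})$.

## Appendix A The pair inequality

### A.1 Preliminary

We use the elementary facts

$$2p+(b-2)p^2=1,\qquad p\le\tfrac12,\qquad bp^2\le1,\qquad \lambda\le2b,\qquad \Lambda_{d-1}\ge\Lambda_d/\lambda .$$

Also, $\lambda/b=1+\theta p$ with $\theta=2(b-1+\sqrt{b-1})/b\in[2,3]$. This gives (2), because $1+2p\ge4^p$ and $2^{pd}\ge\max\{1,\sqrt{pd}\}$.

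**The random box.** Put $w=p-p^2$, so that $2w+bp^2=1$. For every level $v$, independently choose a uniform letter $a_v\in B$ and a uniform $U_v\in[0,1]$. For a time $t\in[-w,w]$, define

$$S_v(t)=\begin{cases}B&\text{if }U_v\le w+t,\\ \{a_v\}&\text{if }w+t<U_v\le w+t+bp^2,\\ \varnothing&\text{otherwise.}\end{cases}$$

These sets grow with $t$. For every letter $a$,

$$\Pr[a\in S_v(t)]=p+t,\qquad \Pr[S_v(t)\subseteq\{a\}]=p-t,\qquad \Pr[S_v(t)=\{a\}]=p^2. \tag{3}$$

A fragment $P$ **fits** at time $t$ if $P(v)\in S_v(t)$ for all $v\in\operatorname{dom}P$. A fragment $Q$ is **safe** at time $t$ if $S_v(t)\subseteq\{Q(v)\}$ for all $v\in\operatorname{dom}Q$. A fragment that fits continues to fit at later times. Moreover:

$$\text{if }P\text{ fits and }Q\text{ is safe at the same time, then they do not clash.} \tag{4}$$

### A.2 Proof of the inequality in Theorem 4.1

Let $E_i$ be the event that at some time $P_i$ fits and $Q_i$ is safe. These events are disjoint. Indeed, if $E_i$ holds at time $t$ and $E_j$ at time $t'\ge t$, then at time $t'$ the fragment $P_i$ fits and $Q_j$ is safe. By (4), $i=j$.

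It remains to show that $\Pr[E_i]$ is at least the $i$-th summand. We drop the index. Reversing time and exchanging the states $B$ and $\varnothing$ preserves the law of the box, via $U_v\mapsto1-U_v$. It also exchanges fitting with safety. So we may assume $|P|\ge|Q|$.

Let $\ell$ levels belong to both domains, $k$ to $\operatorname{dom}Q$ alone, and $k'\ge k$ to $\operatorname{dom}P$ alone. Put $\rho=p^{|P|+|Q|}$. Let $\pi(t)$ be the probability that $P$ fits and $Q$ is safe at time $t$. For $0\le u\le\frac12$ we have $pu\le w$. Since $P$ and $Q$ agree on shared levels, (3) gives

$$\pi(pu)=\rho\,(1+u)^{k'}(1-u)^k\ge\rho\,(1-ku^2). \tag{5}$$

In particular $\Pr[E]\ge\rho$. Put $L=k+p\ell$, so that $L\ge p|Q|$ and $L\ge k$. If $L<1$, we are done. Otherwise let $u_0=1/(2\sqrt L)$.

For $v\in\operatorname{dom}Q$, the condition $S_v(t)\subseteq\{Q(v)\}$ holds exactly when $t<\tau_v$, where

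$$\tau_v=\begin{cases}U_v-w&\text{if }a_v=Q(v),\\ U_v-w-bp^2&\text{otherwise.}\end{cases}$$

On $(-w,w)$ the variable $\tau_v$ has density $1$, of which $1/b$ comes from the first case. In that case $S_v(t)=\{Q(v)\}$ just before $\tau_v$.

Let $F_v\subseteq E$ be the event that $\tau_v\in(0,pu_0)$ and that, just before $\tau_v$, the fragment $P$ fits and $Q$ is safe. On $F_v$, the time $\tau_v$ is the least of the times $\tau_{v'}$. So these events are disjoint up to null sets. By independence of the levels,

$$\Pr[F_v]=\int_0^{pu_0}\frac{\pi(t)}{p-t}\,dt\quad\text{if }v\notin\operatorname{dom}P,\qquad \Pr[F_v]=\int_0^{pu_0}\frac{\pi(t)}{bp^2}\,dt\quad\text{if }v\in\operatorname{dom}P .$$

Sum over $v$, and use $bp^2\le1$, (5) and $ku_0^2\le\frac14$:

$$\Pr[E]\ge\Big(\frac kp+\ell\Big)\int_0^{pu_0}\pi(t)\,dt\ge L\,u_0\cdot\tfrac34\rho=\tfrac38\sqrt L\,\rho\ge\tfrac38\sqrt{p|Q|}\,\rho .\qquad\square$$

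### A.3 The number of pairs and of levels

**Lemma A.1.** Consider a pair system with fragments of size at most $d$.

1. For each integer $j\ge0$, at most $\frac83(\frac58)^j\Lambda_d$ pairs have $|P_i|+|Q_i|\le2d-j$.
2. The domains of its fragments together contain at most $5\Lambda_d$ levels.

*Proof.* (1) Take a pair of total size $2d-r$ with $r\ge j$. Both its fragments have size at least $d-r$. With $m=\max\{1,p\min(|P_i|,|Q_i|)\}$, we get

$$\max\{1,pd\}\le m+pr\le m\,(3/2)^r.$$

Its summand in Theorem 4.1 is therefore at least

$$\tfrac38\,p^{2d-r}\sqrt m\ge\tfrac38\big(2\sqrt{2/3}\big)^r/\Lambda_d\ge\tfrac38(8/5)^j/\Lambda_d .$$

(2) We use Tuza's peeling. Pass to a minimal subsystem that uses the same set of levels. Each remaining pair then uses a level that no other pair uses. Delete one such level from each pair, removing it from both fragments. No clash between different pairs involved these levels, so we still have a pair system. The number of levels used has dropped by exactly the number of remaining pairs.

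Repeat until no level is used. After round $j$, every pair has total size at most $2d-j$. By part (1), the total number of levels is at most $\sum_{j\ge1}\frac83(\frac58)^j\Lambda_d=\frac{40}9\Lambda_d$. $\square$

The case $j=0$ of part (1) is the upper bound on the size in Theorem 4.1.

## Appendix B The lower bounds

### B.1 The race

**Lemma B.1.** For every $e\ge0$ there are a set $\mathcal A$ of at least $\Lambda_e/54$ addresses and a map $h:B^{2e}\to\{0,1\}\sqcup\mathcal A$, attaining every address, with these properties.

- (a) If $h(z)=c\in\{0,1\}$, some fragment of $z$ of size at most $e+1$ forces $h=c$.
- (b) If $h(z)=\alpha\in\mathcal A$, then for each $c\in\{0,1\}$ some fragment of $z$ of size at most $e$ forces $h\in\{\alpha,c\}$.

*Proof.* For $e=0$ take a single address. Let $e\ge1$.

For $b=2$, let $h(z)=c$ if $c$ occurs more than $e$ times in $z$. Otherwise let $z$ be its own address. For (a), fix $e+1$ occurrences of $c$. For (b), fix all $e$ of them.

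For $b\ge3$, run the race of Section 4.1. It stops at some time $\tau\le2e-1$. Let $h(z)$ be the sole winner, or the word $z_{1:\tau}$ in case of a tie. Let $c$ be a player with $e$ points at time $\tau$. Let $P$ fix the $e$ letters of $z_{1:\tau}$ that scored for $c$. All other letters of $z_{1:\tau}$ equal $1-c$. So in any extension $z'$ of $P$, at every time up to $\tau$, player $c$ has at least as many points as in $z$, and the opponent has at most as many.

If $c$ wins alone in $z$, it therefore wins alone in $z'$. This proves (a).

If $z$ is a tie, its letter at time $\tau$ scores for both players and is fixed by $P$. If $z'_{1:\tau}=z_{1:\tau}$, the address is unchanged. Otherwise a letter $1-c$ before time $\tau$ has been replaced by one that scores for $c$. At time $\tau-1$, player $c$ then has at least $e$ points and the opponent at most $e-1$, so $h(z')=c$. This proves (b).

To count addresses, let $D(k)$ be the number of words in which both players score exactly $k$. It is the coefficient of $X^kY^k$ in

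$$\frac1{1-X-Y-(b-2)XY}=\sum_{j\ge0}\frac{(b-1)^j(XY)^j}{\big((1-X)(1-Y)\big)^{j+1}} .$$

Since $(1-p)/p=\sqrt{b-1}$, this gives

$$D(k)=\sum_j\binom kj^2(b-1)^j=\lambda^k\sum_j\beta_j^2,\qquad \beta_j=\binom kj(1-p)^jp^{k-j}.$$

The binomial law $\beta$ has variance at most $m=\max\{1,pk\}$. By Chebyshev's inequality, some set of at most $5\sqrt m$ integers carries mass at least $3/4$. Cauchy–Schwarz gives $\sum_j\beta_j^2\ge9/(80\sqrt m)$, so $D(k)\ge\Lambda_k/9$.

For $b=2$ we have $|\mathcal A|=D(e)$. For $b\ge3$,

$$|\mathcal A|=(b-2)D(e-1)\ge\frac{b-2}{18b}\Lambda_e\ge\frac{\Lambda_e}{54}.\qquad\square$$

For each address $\alpha$, fix $z_\alpha$ with $h(z_\alpha)=\alpha$. Let $P_\alpha,Q_\alpha\subseteq z_\alpha$ be the fragments in (b) for $c=1$ and $c=0$. If $\alpha\ne\alpha'$, a common extension of $P_\alpha$ and $Q_{\alpha'}$ would have $h\in\{\alpha,1\}\cap\{\alpha',0\}=\varnothing$. So these fragments form a pair system. Taking $e=d$ completes the proof of Theorem 4.1.

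### B.2 Lower bounds in Theorems 4.2 and 4.3

We use a standard argument (Ehrenfeucht et al., 1989).

**Lemma B.2.** Suppose there are $K\ge2$ inputs and a target for each $\xi\in\{0,1\}^K$. Suppose that the training sample at input $i$ depends only on $\xi_i$, and that the correct output there determines $\xi_i$. Then every learner has error at least $\frac18\min\{1,K/(2N)\}$ for some target and distribution.

*Proof.* Give mass $\eta=\min\{1/K,1/(2N)\}$ to each of the first $K-1$ inputs, and the remaining mass to the last. Choose $\xi$ uniformly. Each of the first $K-1$ inputs is unseen with probability at least $1-N\eta\ge\frac12$, and its bit is then still uniform. The average error is at least $(K-1)\eta/4\ge K\eta/8$. $\square$

Apply Lemma B.1 with $e=d-1$. Write contexts as $(z,r)$ with $z\in B^{2e}$, and call the remaining levels *leaves*. For each address $\alpha$, choose a leaf $v_\alpha$ and a map $\varphi_\alpha:B\to\{0,1\}$. Define

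$$g(z,r)=\begin{cases}h(z)&\text{if }h(z)\in\{0,1\},\\ \varphi_\alpha(r_{v_\alpha})&\text{if }h(z)=\alpha\in\mathcal A.\end{cases} \tag{6}$$

This head is everywhere $d$-sparse. In the first case use the fragment from (a). In the second use the fragment from (b) for $c=g(z,r)$, together with the letter at the leaf $v_\alpha$.

**Annotated samples.** Use the same leaf for all addresses. For each $\alpha\in\mathcal A$ and $a\in B$, fix a context with $z=z_\alpha$ and letter $a$ at that leaf. Their tokens $\varphi_\alpha(a)$ can be chosen freely. The support reported at each of them depends only on that context and its token. So Lemma B.2 applies with

$$K=b|\mathcal A|\ge\frac{b\,\Lambda_{d-1}}{54}\ge\frac{\Lambda_d}{108}.$$

This gives the lower bound in Theorem 4.2.

**Plain samples.** For $n\ge4d$ there are at least $n/2+2\ge4$ leaves. Put $m=\lfloor\log(n-2e)\rfloor$. Then $m\ge\max\{2,\log n-2\}\ge\frac12\log n$.

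Index $2^m$ of the leaves by the vectors $s\in\{0,1\}^m$. For $1\le j\le m$, let $r^{(j)}$ have letter $s_j$ at leaf $s$, and letter $0$ at any unindexed leaf. Take $\varphi_\alpha(a)=\min\{a,1\}$. The token of $(z_\alpha,r^{(j)})$ is then the $j$-th bit of the index of $v_\alpha$. These bits can be chosen freely, so Lemma B.2 applies with

$$K=m|\mathcal A|\ge\frac{\Lambda_d\log n}{216\,b}.$$

This gives the lower bound in Theorem 4.3. $\square$

### B.3 Proof of Proposition 3.2

Take $d$ disjoint blocks of $d$ levels. Let $g(x)=1$ if every block contains a nonzero letter, and $g(x)=0$ otherwise. One nonzero letter from each block supports token $1$, and an all-zero block supports token $0$. So $g$ is everywhere $d$-sparse.

Let $\mu$ be uniform on the $(d(b-1))^d$ contexts with exactly one nonzero letter in each block and zeros elsewhere. A support at such a context must contain all its nonzero letters, since zeroing any of them changes the token. It is therefore contained in no other context of this set, and each sample covers only itself. $\square$

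## Appendix C The upper bounds

For the first two proofs, draw $N+1$ annotated samples $(x_i,y_i,P_i)$. Let $\mathrm{err}_i$ be the probability that the learner errs on $x_i$ when trained on the other $N$ samples. By exchangeability, its error on a fresh context is $\mathbb E\big[\sum_i\mathrm{err}_i\big]/(N+1)$.

### C.1 Proof of Theorem 3.3

If $Z\supseteq\operatorname{dom}\sigma(x)$, then by (1) every retrieved sample carries the token $g(x)$, and the round stops. So each round stops with probability at least $p^{|\sigma(x)|}$. This proves the bound on the number of rounds.

Fix the $N+1$ samples. Call $Z$ *misleading for $i$* if the round with test context $x_i$ stops without outputting $y_i$. This means that the retrieved samples carry at most one token, and none of them carries $y_i$. Let $q_i$ be the probability of a misleading set. Rounds are independent, so

$$\mathrm{err}_i\le q_i\,p^{-|P_i|}.$$

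Take the random box at time $0$, and put $Z_i=\{v:S_v(0)\subseteq\{x_i(v)\}\}$. By (3), the events $v\in Z_i$ and $x_i(v)\in S_v(0)$ each have probability $p$, and their intersection has probability $p^2$. They are therefore **independent**. It follows that $Z_i$ has the law of the learner's set $Z$ and is independent of the event that $P_i$ fits.

Let $G_i$ be the event that $P_i$ fits and $Z_i$ is misleading for $i$. Then $\Pr[G_i]=p^{|P_i|}q_i$.

The fragment $x_i|_{Z_i}$ is safe. By (4), every other sample whose support fits is retrieved for $x_i$ under $Z_i$. Suppose that $G_i,G_j,G_k$ hold for three distinct indices. Then $G_i$ gives $y_j=y_k\ne y_i$, while $G_j$ gives $y_i=y_k$, a contradiction. So at most two of these events hold at once, and

$$\sum_i\lambda^{-|P_i|}\,\mathrm{err}_i\le\sum_i\Pr[G_i]\le2 .$$

The indices with $|P_i|\le d$ thus contribute at most $2\lambda^d$ to $\sum_i\mathrm{err}_i$. The expected fraction of the other indices is $\mu\{|\sigma|>d\}$. $\square$

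### C.2 Upper bound in Theorem 4.2

Call a token $y$ *admissible* at $x$ if some $Q\subseteq x$ with $|Q|\le d$ clashes with the support of every training sample whose token is not $y$. By (1), the true token is admissible, with $Q=\sigma(x)$. The learner outputs the admissible token if it is unique, and gives up otherwise.

Call $i$ *bad* if some $y_i'\ne y_i$ is admissible at $x_i$ with respect to the other $N$ samples. Fix such a token and a witness $Q_i\subseteq x_i$. The learner errs only on bad indices.

Choose a uniformly random set $A\subseteq\mathcal T$, and keep the bad indices with $y_i\in A$ and $y_i'\notin A$. Each is kept with probability $1/4$. For distinct kept indices $i,j$ we have $y_i\ne y_j'$, so $P_i$ clashes with $Q_j$. The fragments $P_i$ and $Q_i$ do not clash, since both lie in $x_i$.

The kept indices therefore form a pair system, and there are at most $\frac83\Lambda_d$ of them. Averaging over $A$ shows that at most $\frac{32}3\Lambda_d<11\Lambda_d$ indices are bad. $\square$

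### C.3 Upper bound in Theorem 4.3

First let $\mathcal T=\{0,1\}$. For a family $\mathcal P$ of fragments of size at most $d$, let $\mathcal P^\perp$ consist of the fragments of size at most $d$ that clash with every member of $\mathcal P$. Define $H_{\mathcal P}(x)=0$ if $x$ extends a member of $\mathcal P^\perp$, and $H_{\mathcal P}(x)=1$ otherwise. Let $\mathcal H$ be the class of all these functions.

Every $d$-sparse instance agrees with a member of $\mathcal H$ on the contexts of positive probability. To see this, take

$$\mathcal P=\{\sigma(x):\mu(x)>0,\ g(x)=1\}.$$

If $g(x)=0$, then $\sigma(x)\in\mathcal P^\perp$ by (1). If $g(x)=1$, no fragment of $x$ clashes with $\sigma(x)\in\mathcal P$.

To count $\mathcal H$, replace $\mathcal P$ by a minimal subfamily with the same $\mathcal P^\perp$. By minimality, each member $P_i$ has a fragment $Q_i$ of size at most $d$ that clashes with all members except $P_i$. This is a pair system. By Lemma A.1, the subfamily has at most $3\Lambda_d$ members and lies on some set of $V=\min\{n,\lfloor5\Lambda_d\rfloor\}$ levels.

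There are at most $n^V$ choices for these levels. The subfamily can be written as a list of $\lfloor3\Lambda_d\rfloor$ entries, each a fragment or a blank, with at most $(bV+2)^d$ choices per entry. Since $bV+2\le5b(2b)^d+2\le b^{6d}$,

$$\operatorname{VCdim}(\mathcal H)\le\log|\mathcal H|\le18\,\Lambda_d\,(\log n+d^2\log b).$$

We now use a theorem of Haussler, Littlestone and Warmuth (1994). For a binary class of VC dimension $k$, some learner has error at most $k/(N+1)$ after $N$ independent samples, for every target in the class and every distribution.

For a general vocabulary we use an output code (Dietterich and Bakiri, 1995). For each $A\subseteq\mathcal T$, run the binary learner on the head $\mathbf 1[g(x)\in A]$, which has the same supports. Output a token whose memberships agree with the largest number of these predictions.

Any two tokens are separated by exactly half of the sets $A$. So the output is correct whenever fewer than a quarter of the predictions are wrong. By Markov's inequality, the error is at most four times the binary bound. $\square$

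**Remark C.1 (Relevant levels).** An everywhere $d$-sparse head with two tokens equals some $H_{\mathcal P}$ on all of $B^n$. It therefore depends on at most $5\Lambda_d$ levels. For $n$ large enough, the head (6) with distinct leaves and nonconstant maps $\varphi_\alpha$ depends on at least $\Lambda_{d-1}/54$ levels. For $b=2$ the maximum is thus $\Theta(4^d/\sqrt d)$, which sharpens Wellens's bound for large $d$. In that case Tuza's (1985) theorem can replace Lemma A.1.

## Appendix D Proof of Corollary 4.4

For the upper bounds, learn each position separately. The first wrong token of an answer is produced from a correct prefix. So the failure probability is at most $T\,R^\pm(N)$, and Theorems 4.2 and 4.3 apply.

For the lower bounds, let the question be $x\in B^n$, with its $k$-th letter at level $k$. Put all answer tokens at one additional top level, which no head reads. Levels are then determined by position, and generated tokens depend only on lower levels. This is a hierarchical T-C model.

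Use the first $T$ levels as switches. The $t$-th answer token is $0$ if switch $t$ holds the letter $0$. Otherwise it is $g_t$ applied to the other $n-T\ge n/2\ge4d$ levels, where $g_t$ is a head of the form (6) with sparsity $d-1$. Adding the switch to each support shows that every position is everywhere $d$-sparse.

For each $t$, take the $K$ contexts of Appendix B.2 for sparsity $d-1$. Extend them by setting switch $t$ to $1$ and all other switches to $0$. On such a question only the $t$-th token depends on the target. Every other token is $0$ and is supported by its own switch.

Choosing $g_1,\dots,g_T$ independently, we can apply Lemma B.2 to these $TK$ questions. Failure probability $\varepsilon\le1/16$ then requires $N\ge TK/(16\varepsilon)$. Here

$$K\ge\frac{\Lambda_{d-1}}{108}\quad\text{for annotated samples},\qquad K\ge\frac{\Lambda_{d-1}\log(n/2)}{216\,b}\quad\text{for plain samples}.$$

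Since $\Lambda_{d-1}\ge\Lambda_d/(2b)$, both lower bounds follow. $\square$
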